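# Escaping Saddle Points with Outliers Takes Quadratically Many Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Cheng, Diakonikolas, Diakonikolas, Ge and Wright find approximate second-order stationary points (SOSPs) with dimension-independent error from corrupted samples. Their algorithm reads the entire Hessian of every sample. We ask whether Hessian-free methods, which are so effective on clean data, can avoid this cost.

For any fixed fraction of outliers, we prove that $\widetilde\Omega(D^2)$ per-sample gradients or Hessian-vector products are necessary in dimension $D$. The bound is unconditional, and it holds for randomized adaptive algorithms with unlimited time and samples. It is tight up to logarithmic factors, since reading $\widetilde O(D)$ Hessians in full suffices. Without the outliers, the same instances take $O(D\log D)$ gradients. We prove a similar lower bound for noisy rank-one matrix sensing. The proof shows that a slowly evolving posterior stays concentrated as long as it is strongly log-concave at the true parameter alone.

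## 1 Introduction

On clean data, saddle points are cheap to avoid. A method that sees only gradients can find negative curvature with overhead polylogarithmic in the dimension [JGN+17, AL18]. We study whether this survives outliers. The goal is to optimize $\bar f(x)=\mathbb E_{A\sim\mathcal G}f(x,A)$ over $x\in\mathbb R^D$, given corrupted samples $f_i=f(\cdot,A_i)$.

**Definition 1.1 (Contamination).** Under *strong contamination*, an adversary inspects $n$ samples and replaces any $\epsilon n$ of them. Under *Huber contamination*, each sample independently comes from an outlier distribution with probability $\epsilon$.

Our upper bound allows strong contamination. Our lower bounds only replace samples independently with probability at most $\epsilon$. A strong adversary with budget $2\epsilon$ can imitate this, except with probability $\min\{1/2,e^{-\epsilon n/3}\}$.

Robustly averaged gradients lead to first-order stationary points [PSBR20, DKK+19]. They also lead to SOSPs, but with error polynomial in $D$ [YCRB19]. Li et al. [LCD+23] remove this dependence by robustly averaging $\widetilde O(D^2/\epsilon)$ Hessians. On the evidence of a Statistical Query (SQ) lower bound, they suggest that the task is as hard as approximating the whole Hessian.

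Their bound concerns the number of samples, and says nothing about how much of each sample must be read. Moreover, SQ algorithms need quadratically many samples to estimate a rank-one matrix mean even without outliers [DH21]. This leaves the following question.

> *How many gradient evaluations does it take to escape a saddle point in the presence of outliers? Can an adaptive Hessian-free method do better than reading Hessians in full?*

We determine the number up to logarithmic factors, and find that it cannot.

Lower bounds for stochastic SOSPs such as [ACD+20] concern the accuracy and have no outliers. The closest query lower bounds are for spiked models. Simchowitz, El Alaoui and Recht [SER18] prove that $\Omega(\log D)$ matrix-vector products are needed to find the spike of one matrix, and [KW23] treat adaptive linear measurements. The preprint [TP26] treats vector contractions of one spiked tensor. Our algorithm instead faces an unlimited supply of matrices whose spikes cancel on average. We know of no earlier unconditional lower bound for our problem that is superlinear by a power of $D$.

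### 1.1 Our Results and Contributions

A point $x$ is an *$(\epsilon_g,\epsilon_H)$-SOSP* if $\|\nabla\bar f(x)\|\le\epsilon_g$ and $\nabla^2\bar f(x)\succeq-\epsilon_HI$. We use the setting of [LCD+23, Assumption 1.4].

**Assumption 1.2.** On a ball $\mathcal B$, the functions $f(\cdot,A)$ are uniformly bounded below. Their gradients and Hessians are bounded and Lipschitz, with constants polynomial in $D$ and $1/\epsilon$. For all $x\in\mathcal B$,
$$\operatorname{Cov}(\nabla f(x,A))\preceq\sigma_g^2I,\qquad \operatorname{Cov}(\operatorname{vec}\nabla^2f(x,A))\preceq\sigma_H^2I.$$

**Definition 1.3 (Query).** A query names a sample $i$ and vectors $x,v\in\mathbb R^D$. It returns $f_i(x)$, $\nabla f_i(x)$ and $\nabla^2f_i(x)v$ exactly. Algorithms may be randomized and adaptive, may revisit samples, and have unlimited time and memory.

Reading one Hessian takes $D$ queries. The accuracy attained in [LCD+23] corresponds to constant $K$ in our main theorem.

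**Theorem 1.4 (Query Lower Bound).** There is an absolute constant $C$ such that the following holds for large $D$. Let $\epsilon\le1/10$ and $1\le K\le\sqrt{\epsilon D}/\log^CD$. There is a distribution over Huber-contaminated instances satisfying Assumption 1.2 on which every algorithm making at most
$$\frac{\epsilon D^2}{K^4\log^CD}$$
queries finds a $(K\sigma_g\sqrt\epsilon,K\sigma_H\sqrt\epsilon)$-SOSP with probability at most $2/D$, however many samples are available. Without the outliers, $O(D\log D/(K^2\epsilon))$ gradient queries suffice on these instances with high probability.

For fixed $\epsilon$, a method with $\widetilde O(D)$ gradient evaluations must therefore lose a factor $\widetilde\Omega(D^{1/4})$ in accuracy. A standard median-of-means argument [LM19] gives the matching upper bound.

**Proposition 1.5.** Suppose that Assumption 1.2 holds, with strong contamination and $\epsilon\le1/10$. With high probability, one can estimate at every $x\in\mathcal B$:

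1. $\nabla\bar f(x)$ to error $O(\sigma_g\sqrt\epsilon)$, using $\widetilde O(D/\epsilon)$ queries;
2. $\nabla^2\bar f(x)$ to operator-norm error $O(\sigma_H\sqrt\epsilon)$, using $\widetilde O(D^2/\epsilon)$ queries.

Given these estimates, the algorithm of Li and Wright finds an $(O(\sigma_g\sqrt\epsilon),O(\sigma_H\sqrt\epsilon))$-SOSP, provided its iterates stay in $\mathcal B$. Its iteration count depends on the accuracy, the failure probability, the initial gap and the smoothness of $\bar f$, but not on $D$ ([LW23]; see [LCD+23, Proposition 2.2]). With these parameters and $\epsilon$ fixed, **the query complexity of robust second-order stationarity is $\widetilde\Theta(D^2)$**. Robust first-order stationarity takes only $\widetilde O(D)$ queries.

Our last result concerns matrix sensing, at the signal strength used for the SQ bound in [LCD+23, Theorem 4.2]. A clean sample is $(A_i,y_i)$, where $A_i\in\mathbb R^{d\times d}$ has independent standard Gaussian entries and $y_i=\langle A_i,M^*\rangle+\mathcal N(0,1)$.

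**Theorem 1.6 (Matrix Sensing).** Let $d$ be large, $\log^Cd/d\le\epsilon\le1/10$, $u\sim\mathcal N(0,I/d)$ and $M^*=\frac{\sqrt\epsilon}2uu^\top$. There is an adversary, replacing samples independently with probability at most $\epsilon$, with the following property. Suppose an algorithm sees all the $y_i$, makes at most $\epsilon d^2/\log^Cd$ matrix-vector products with the $A_i$ and $A_i^\top$, and outputs a unit vector $\hat u$. Then $|\langle\hat u,u\rangle|\le3\log^2d/\sqrt d$ with probability at least $1-2/d$.

In particular, a gradient method for the losses $(x^\top A_ix-y_i)^2$ needs $(\text{samples})\times(\text{passes})=\widetilde\Omega(\epsilon d^2)$, whatever filtering it uses.

Our bounds are tight in $D$, but we do not determine the dependence on $\epsilon$ and $K$. The estimator in Proposition 1.5 takes exponential time, whereas the polynomial-time algorithm of [LCD+23] makes $\widetilde O(D^3/\epsilon)$ queries per iteration. Theorem 1.6 does not cover noiseless sensing.

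### 1.2 Our Techniques

**The hard instance.** The sample Hessians at the saddle are $H_i=W_i+s_iuu^\top$, with Gaussian $W_i$. Inliers have $s_i<0$, and the outliers make $\mathbb Es_i=0$. Adaptivity can still extract signal: $\mathbb EH_i^2$ has a spike along $u$, as in the partial trace method for tensor PCA [HSSS16].

The method of [SER18] bounds the overlap of the next query with $u$ by the information gathered so far. Here that information becomes polynomially large long before $D^2$ queries. We must show that the posterior of $u$ nevertheless favors no direction.

**Curvature at the true parameter.** The posterior need not be log-concave. However, the Hessian of the log-likelihood *at the true $u$* is a matrix martingale minus a Fisher information. Matrix concentration then shows that the posterior is strongly log-concave near $u$.

**From local curvature to concentration.** Curvature at typical points does not exclude several distant modes. We exclude them by following the posterior from one query to the next. Run Langevin diffusion from two independent posterior samples, with the same noise. Under the prior, the paths merge. Local curvature shows that a single update does not change which starting points merge. Jensen's inequality shows that conditioning can only help them merge on average. The errors therefore add up over the queries instead of compounding.

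Following Langevin diffusion along slowly changing measures is familiar from simulated annealing. See [HMRW24], whose analysis rests on covariance bounds for tilted measures. Our argument needs a Hessian bound at just one random point.

### 1.3 Roadmap

Section 2 collects tools. Section 3 reduces both lower bounds to a theorem about a hidden spike, which Section 4 proves from two lemmas. The supplementary material proves these lemmas and Proposition 1.5.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms. The space $\mathbb S$ of symmetric $D\times D$ matrices carries the Frobenius inner product. A matrix $W$ is *standard Gaussian* in a subspace of $\mathbb S$ if its coordinates in an orthonormal basis are independent $\mathcal N(0,1)$.

A quantity is *negligible* if it is $D^{-\omega(1)}$, uniformly in the algorithm, the step and the parameters. A statement holds *with overwhelming probability (w.o.p.) on an event $\mathcal A$* if the probability that $\mathcal A$ occurs and the statement fails is negligible. We write $a\lesssim b$ for $a\le b\log^cD$ with $c$ an absolute constant. For matrices this refers to the semidefinite order.

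**Martingale inequalities.** The martingales below are stochastic integrals against Brownian motion, started at zero.

**Fact 2.1.** Let $M$ be a vector martingale whose quadratic covariation always satisfies $\Sigma\preceq aI$ and $\operatorname{tr}\Sigma\le a'$. Then $\mathbb P(\sup\|M\|^2>2a'+4ay)\le e^{-y}$.

This is the method of mixtures [PKL04]. Averaging $\exp(\langle w,M\rangle-w^\top\Sigma w/2)$ over $w\sim\mathcal N(0,I/a)$ gives the supermartingale $\det(I+\Sigma/a)^{-1/2}\exp(\frac12M^\top(aI+\Sigma)^{-1}M)$, to which Ville's inequality applies.

**Fact 2.2 ([BGM18, Theorem 2]).** For a martingale $M$ in $\mathbb S$ and a fixed time $t$,
$$\mathbb P\Big(\|M_t\|\ge\sqrt{2a(y+\log2D)},\ \Big\|\int_0^t(dM)^2\Big\|\le a\Big)\le e^{-y}.$$

**Langevin diffusion.** Let $V$ be smooth, with $e^{-V}$ integrable and $\langle v,\nabla V(v)\rangle\ge-c\|v\|^2$ for some $c$. Let $\xi$ be a standard Brownian motion. Then $dX=-\nabla V(X)\,d\theta+\sqrt2\,d\xi$ does not explode and is reversible for the law proportional to $e^{-V}$.

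**Fact 2.3 ([LZ88]).** If $X$ is stationary and $x$ is a unit vector, then $\mathbb P(|\langle x,X_\theta-X_0\rangle|>b)\le4e^{-b^2/(4\theta)}$.

Indeed, subtracting the equation of the reversed path gives $X_\theta-X_0=(\xi_\theta-\tilde\xi_\theta)/\sqrt2$, where both $\xi_\theta$ and $\tilde\xi_\theta$ have law $\mathcal N(0,\theta I)$.

## 3 General Robust Nonconvex Optimization

Both lower bounds follow from the next theorem.

**Theorem 3.1 (Hidden Spike).** There is an absolute constant $C_1$ such that the following holds for large $D$. Let $1\le\kappa\le\lambda^2\le D/\log^{C_1}D$ and
$$H_i=W_i+s_iuu^\top,\qquad i=1,2,\dots$$
Here $u\sim\mathcal N(0,I/D)$, each $W_i$ is standard Gaussian in $\mathbb S$, and the *label* $s_i$ has a known, finitely supported law $\nu_i$. All are independent, and $\mathbb Es_i=0$, $\mathbb Es_i^2\le\kappa$, $|s_i|\le\lambda$.

Suppose an algorithm makes at most $D^2/(\kappa\lambda^2\log^{C_1}D)$ products $H_ix$ and outputs a unit vector $\hat x$. Then $|\langle\hat x,u\rangle|\le3\log^2D/\sqrt D$ with probability at least $1-1/D$.

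*Proof of Theorem 1.4.* Put $\alpha=8K\sqrt\epsilon$ and
$$f_i(x)=\tfrac12x^\top H_ix+\tfrac\alpha4\|x\|^4.$$
Inliers have $s_i=-\alpha$, and outliers have $s_i=\alpha(1-\epsilon)/\epsilon$. Theorem 3.1 applies with $\kappa=64K^2$ and $\lambda^2=64K^2/\epsilon$. Each query can be answered with two products.

Condition on $\|u\|^2\in[0.9,1.1]$, and replace $W_i$ by zero when $\|W_i\|>3\sqrt D$. These changes alter the law of the run by $e^{-\Omega(D)}$ in total variation. The truncated noise is still centered, and its second moments do not increase. So Assumption 1.2 holds on the ball $\mathcal B$ of radius 2, with $\sigma_g=2$ and $\sigma_H=1$.

Up to an additive constant, $\bar f(x)=\frac\alpha4\|xx^\top-uu^\top\|_F^2$. Hence
$$\nabla\bar f(x)=\alpha(\|x\|^2x-\langle u,x\rangle u),\qquad\nabla^2\bar f(x)=\alpha(\|x\|^2I+2xx^\top-uu^\top).$$
The target is an $(\alpha/4,\alpha/8)$-SOSP. With probability at least $1-2/D$, the output satisfies $|\langle x,u\rangle|\le0.1\|x\|$. Its curvature along $u$ is then at most $\alpha(1.03\|x\|^2-0.9)$, so the second-order condition forces $\|x\|^2\ge3/4$. But then
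$$\|\nabla\bar f(x)\|\ge\alpha\|x\|(\|x\|^2-0.01)>\alpha/4.$$

Without outliers, the average of $-H_i/\alpha$ over $O(D/\alpha^2)$ samples is within a small constant of $uu^\top$ in operator norm. A gradient query gives $H_ix$. So $O(\log D)$ passes of the power method find $\pm u$ up to a small constant, and such a point is an SOSP. ∎

**Remark 3.2.** These instances meet the bounded-iterate condition of the upper bound. On $\mathcal B$, the gradient and Hessian of $\bar f$ are $12\alpha$-Lipschitz. At the target accuracy, a gradient step of [LW23] has step size $1/(12\alpha)$ and gradient error at most $\alpha/12$. It leads to a point of norm at most $\|x\|(1+(1.1-\|x\|^2)/12)+1/144<2$. A curvature step has length at most $1/48$. It is taken only where $\|\nabla\bar f\|\le\alpha/3$, which forces $\|x\|\le1.2$.

### 3.1 Rank-One Matrix Sensing

*Proof of Theorem 1.6.* We may assume $\|u\|^2\le1.1$. Put $c=\|M^*\|_F$. Compare a clean sample with the pair $y\sim\mathcal N(0,1)$, $A=G+yM^*$, where $G$ is an independent standard Gaussian matrix. The laws differ only in $(\langle A,M^*\rangle/c,\,y)$, whose covariances are
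$$\begin{pmatrix}1&c\\c&1+c^2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1+c^2&c\\c&1\end{pmatrix}.$$
The Kullback–Leibler divergence is $c^4/2$. By Pinsker's inequality, the total variation distance is at most $c^2/2\le\epsilon/4$.

Let $\kappa=2\log(8/\epsilon)$. Independently, let $\chi=1-4/\epsilon$ with probability $\epsilon/4$, and $\chi=1$ otherwise. Define the corrupted law by
$$y\sim\mathcal N(0,1),\qquad s=\tfrac{\sqrt\epsilon}2\,\chi\,y\,\mathbf 1\{y^2\le\kappa\},\qquad A=G+suu^\top.$$
It is within $3\epsilon/4$ of the clean law, so the adversary produces it by a maximal coupling.

Given the $y_i$, the labels are centered, have variance at most $\kappa$, and satisfy $s_i^2\le\lambda^2:=4\kappa/\epsilon$. The symmetric parts of the $A_i$ are the matrices of Theorem 3.1. The antisymmetric parts are independent noise. The theorem follows. ∎

## 4 Query Lower Bound for the Hidden Spike

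Let $\eta=\log^{-C_0}D$ for a large constant $C_0$. The exponents hidden in $\lesssim$ never depend on $C_0$.

As in [SER18], we may assume that the algorithm is deterministic and that its queries to each matrix are orthonormal. We treat the output as a last query to a fresh matrix, and write the queries as $(i_t,x_t)$ for $t\le T$. The theorem is trivial if no product is made. Otherwise, taking $C_1=2C_0+1$ gives
$$T\le\frac{\eta^2D^2}{\kappa\lambda^2},\qquad k_0:=\Big\lfloor\frac{\eta D}{\lambda^2}\Big\rfloor\ge1.$$

**What a query reveals.** Let $P_t$ be the orthogonal projection of $\mathbb S$ onto
$$\mathcal E_t=\{x_ty^\top+yx_t^\top:\ y\text{ is orthogonal to the earlier queries to }H_{i_t}\}.$$
The subspaces belonging to one matrix are mutually orthogonal, and the new information at step $t$ is $P_t(H_{i_t})$. Given $u$, all labels and the past, $P_t(W_{i_t})$ is standard Gaussian in $\mathcal E_t$.

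Let $\Xi$ be standard Gaussian in $\mathcal E_t$. Dropping the constraint on $y$ gives
$$\|P_t(S)\|_F^2\le2\|Sx_t\|^2\quad(S\in\mathbb S),\qquad\mathbb E\,\Xi^2\preceq\tfrac12(Dx_tx_t^\top+I).\tag{1}$$

**Two auxiliary observations.** We add two observations, which the algorithm does not use. Put
$$b=\frac{\log^2D}{\sqrt D},\qquad g(z)=\frac1{1+D^{-4}\cosh(z/b)}.$$
The function $-\log g$ is even, convex and $(1/b)$-Lipschitz.

First, the run *survives* step $t$ with probability $g(\langle x_t,u\rangle)$, decided by a fresh coin. Let $\mathcal A_t$ be the event that it survives steps $1,\dots,t$. Since $g(b\log^2D)$ is negligible, w.o.p. on $\mathcal A_t$,
$$|\langle x_j,u\rangle|\le\log^4D/\sqrt D\qquad\text{for all }j\le t.\tag{2}$$

Second, the label of a matrix is *revealed* right after its $k_0$-th query. Until then it is *hidden*. Let $\mathcal F_t$ be generated by the answers, survival outcomes and revealed labels through step $t$.

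**The posterior.** At a given time, let $\Pi_i$ be the sum of the $P_j$ over the queries made to $H_i$. Put
$$R_i=\Pi_i(H_i),\qquad Z_i(v)=v^\top R_iv,\qquad\omega_i(v)=\langle vv^\top,\Pi_i(vv^\top)\rangle,$$
$$h_{i,s}(v)=sZ_i(v)-\tfrac12s^2\omega_i(v).$$
Let $\phi_i=\log\sum_s\nu_i(s)e^{h_{i,s}}$ if $s_i$ is hidden, and $\phi_i=h_{i,s_i}$ if it is revealed. By Bayes' rule, on $\mathcal A_t$ the law of $u$ given $\mathcal F_t$ has density proportional to $e^{-V_t}$, where
$$V_t(v)=\frac D2\|v\|^2-\sum_{j\le t}\log g(\langle x_j,v\rangle)-\sum_i\phi_i(v).$$
This function is even. It satisfies the growth condition of Section 2, because $\langle v,\nabla h_{i,s}(v)\rangle\le2\lambda\|R_i\|\|v\|^2$.

Call $v$ *$t$-good* if the following hold after step $t$:

- $\|v\|\le2$ and $\nabla^2V_t(v)\succeq\frac34DI$;
- $\|R_i\|\le D$ for all $i$;
- $\lambda|Z_i(v)|+\lambda^2\omega_i(v)\le1$ whenever $s_i$ is hidden.

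**Lemma 4.1 (Curvature at the Truth).** For each $0\le t\le T$, the vector $u$ is $t$-good w.o.p. on $\mathcal A_t$.

Let $\tau=\log^2D/D$. Let $F_t(v,\xi)$ be the position at time $\tau$ of the Langevin diffusion for $V_t$, started at $v$ and driven by $\xi$.

**Lemma 4.2 (Merging).** Let $u'$ be a conditionally independent copy of $u$ given $\mathcal F_t$, and let $\xi$ be an independent Brownian motion. Then $\|F_t(u,\xi)-F_t(u',\xi)\|\le D^{-7}$ w.o.p. on $\mathcal A_t$.

*Proof of Theorem 3.1.* The query $x_{t+1}$ is $\mathcal F_t$-measurable. By Fact 2.3, w.o.p. on $\mathcal A_t$, each of the two diffusions in Lemma 4.2 moves by at most $b$ along $x_{t+1}$. Hence $|\langle x_{t+1},u-u'\rangle|\le3b$.

The posterior is even, so the same holds with $-u'$ in place of $u'$. Therefore $|\langle x_{t+1},u\rangle|\le3b$ w.o.p. on $\mathcal A_t$.

The run thus dies at step $t+1$ with probability at most $D^{-4}\cosh3$ plus a negligible amount. Summing over the $T\le D^2$ steps gives $|\langle x_T,u\rangle|\le3b$ with probability $1-O(D^{-2})$. ∎

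# Supplementary Material

## A Curvature at the Truth: Proof of Lemma 4.1

Condition on $u$, which w.o.p. has $\|u\|\le2$. Ignore the survival coins, and stop the run just before the first query that violates (2). It suffices to analyze this stopped run. Since $-\log g$ is convex, the curvature bound follows from
$$\sum_i\nabla^2\phi_i(u)\preceq\tfrac14DI.\tag{3}$$

### A.1 Noise Estimates

We reveal each answer in continuous time, a device also used in [TP26]. During $[t-1,t]$, let
$$dR_{i_t}=s_{i_t}P_t(uu^\top)\,d\theta+dB,\qquad d\Pi_{i_t}=P_t\,d\theta,$$
where $B$ is a standard Brownian motion in $\mathcal E_t$. At integer times this is the original process. At all times $0\preceq\Pi_i\preceq I$, and the likelihood formulas of Section 4 remain valid.

Let $\Xi$ be standard Gaussian in $\mathcal E_t$, and put $\Gamma_t=\operatorname{Cov}(\Xi u)$. Apply (1) to $uu^\top$ and to $(wu^\top+uw^\top)/2$ for arbitrary $w$. With (2), this gives
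$$\mathbb E(u^\top\Xi u)^2=\|P_t(uu^\top)\|_F^2\lesssim1/D,\qquad\Gamma_t\lesssim x_tx_t^\top+I/D.\tag{4}$$

Number the matrices in order of first use. Let $N_i=R_i-s_i\Pi_i(uu^\top)$ be the observed noise. Let $N_i^j$ be this process frozen after the $j$-th query to $H_i$.

**Lemma A.1.** W.o.p., the following hold at all times, for all $1\le j\le D$, all nonempty $S\subseteq[T]$ and all unit $z\in\mathbb R^S$:

- (a) $\|\sum_{i\in S}z_iN_i^j\|^2\lesssim D+|S|$;
- (b) $\|\sum_{i\in S}z_iN_i^ju\|^2\lesssim j+|S|$;
- (c) $(u^\top N_i^ju)^2\lesssim j/D$ for every $i$;
- (d) during a single query, $N_iu$ moves by $\lesssim1$.

*Proof.* Condition on all labels, so that each expression is a martingale, and use Fact 2.1.

For (b), the queries to each matrix are orthonormal. So (4) bounds the quadratic covariation by $\lesssim I$ and its trace by $\lesssim j$. Take $y=|S|\log^2D$. A union bound covers all $j$, the at most $T^{|S|}$ sets of each size, and a $\frac12$-net of $5^{|S|}$ vectors $z$.

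For (a), the scalar $w^\top(\sum z_iN_i^j)w$ has quadratic variation at most 1 for unit $w$. Take $y=(D+|S|)\log^2D$, and include a $\frac14$-net of $9^D$ vectors $w$ in the union bound.

Parts (c) and (d) follow from (4), with $y=\log^2D$. ∎

The deterministic estimates below are made on this event. In particular, $\|R_i\|\le\|N_i\|+4\lambda\lesssim\sqrt D$.

Consider a matrix during its $k$-th query, where $k\le k_0$. Drop its index and write $p=Nu$. At $v=u$,
$$\omega\lesssim k/D,\qquad|Z|\le|u^\top Nu|+\lambda\omega\lesssim\sqrt{k/D},\qquad\|p\|^2\lesssim k.\tag{5}$$
Thus $\lambda|Z|+\lambda^2\omega\lesssim\sqrt\eta$, and this quantity is at most 1 for large $C_0$. Only (3) remains to be proved.

### A.2 Matrices with Hidden Labels

Let $\bar\phi_i=\log\sum_s\nu_i(s)e^{h_{i,s}}$, frozen after the $k_0$-th query to $H_i$. We first bound $\sum_i\nabla^2\bar\phi_i(u)$.

**The martingale.** Consider step $t$, and suppose that it is the $k$-th query to its matrix, with $k\le k_0$. Let $m(v)$ be the mean of $s$ under the weights proportional to $\nu(s)e^{h_s(v)}$. Put $\mu(v)=m(v)P_t(vv^\top)$.

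Use the filtration generated by the observed paths and the revealed labels, with $u$ fixed. The conditional mean of the current label is $m(u)$. So the innovation $d\tilde B=dR-\mu(u)\,d\theta$ is a standard Brownian motion in $\mathcal E_t$. Since $de^{h_s}=se^{h_s}dZ$, Itô's formula gives
$$\begin{aligned}d\bar\phi(v)&=\langle\mu(v),dR\rangle-\tfrac12\|\mu(v)\|_F^2\,d\theta\\&=\langle\mu(v),d\tilde B\rangle+\tfrac12\big(\|\mu(u)\|_F^2-\|\mu(v)-\mu(u)\|_F^2\big)d\theta.\end{aligned}$$
The function $\bar\phi$ is smooth in $(v,R,\Pi)$, so we may differentiate this identity in $v$. The drift is maximized at $v=u$, so its Hessian there is negative semidefinite. Hence
$$\sum_i\nabla^2\bar\phi_i(u)\preceq M,\qquad dM=\mathcal D(d\tilde B),$$
where $M$ is constant during queries to revealed matrices, and
$$\mathcal D(\Xi)=2m\,\Xi+2\big(\nabla m\,(\Xi u)^\top+\Xi u\,\nabla m^\top\big)+(u^\top\Xi u)\nabla^2m.\tag{6}$$
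Here and below, all functions are evaluated at $u$.

**The coefficients.** Write $\mathsf E$ for the average over $s$ with weights proportional to $\nu(s)e^{h_s}$. Since $|h_s|\le1$,
$$\mathsf Es^2=O(\kappa),\qquad\mathsf E|s|^3=O(\kappa\lambda).$$
Since $\nu$ is centered, (5) also gives
$$|m|=O\Big(\sum_s\nu(s)|s|\,|e^{h_s}-1|\Big)=O\big(\kappa(|Z|+\lambda\omega)\big)\lesssim\kappa\sqrt{k/D}.\tag{7}$$
This is the step that uses the outliers.

Let $s^*$ be the true label. Then
$$\nabla h_s=2s(p+e_s),\qquad e_s=(s^*-s)\,\Pi(uu^\top)u,\qquad\|e_s\|\le4\lambda\sqrt\omega\le4.$$
Also $\|\nabla^2\omega\|\le48$, so $\nabla^2h_s=2sR-\frac12s^2\nabla^2\omega$ has norm $\lesssim|s|\sqrt D$. Differentiating the weights gives
$$\nabla m=\mathsf E[(s-m)\nabla h_s],\qquad\nabla^2m=\mathsf E\big[(s-m)\big(\nabla^2h_s+(\nabla h_s-\mathsf E\nabla h_s)^{\otimes2}\big)\big].$$
Since $\lambda(1+\|p\|)\lesssim\sqrt D$, it follows that
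$$\nabla m=c_1p+e,\qquad\nabla^2m=c_2pp^\top+E,\tag{8}$$
where $|c_1|+\|e\|=O(\kappa)$, $|c_2|=O(\kappa\lambda)$ and $\|E\|\lesssim\kappa\sqrt D$.

**The quadratic variation.** We use $(A+B+C)^2\preceq3(A^2+B^2+C^2)$ for symmetric matrices, and $(G+G^\top)^2\preceq2(GG^\top+G^\top G)$ for any $G$. Equations (1) and (4)–(8), together with $\lambda^2k\le D$, yield
$$\begin{aligned}\mathbb E_\Xi\,\mathcal D(\Xi)^2&\lesssim m^2(Dx_tx_t^\top+I)+\operatorname{tr}(\Gamma_t)\nabla m\nabla m^\top+\|\nabla m\|^2\Gamma_t+D^{-1}(\nabla^2m)^2\\&\lesssim\kappa^2\big(I+k\,x_tx_t^\top+pp^\top\big).\end{aligned}$$

We integrate the three terms over the run. The first contributes at most $TI$. For the second, a matrix queried $k_i$ times contributes at most $k_iI$, by orthonormality. Its total is also at most $TI$.

For the third, Lemma A.1(d) gives $pp^\top\lesssim I+(N_i^ju)(N_i^ju)^\top$ during the $(j+1)$-th query to $H_i$, where $N_i^0=0$. Let $S_j$ be the set of matrices queried more than $j$ times. Lemma A.1(b) gives
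$$\Big\|\sum_{i\in S_j}(N_i^ju)(N_i^ju)^\top\Big\|\lesssim j+|S_j|.$$
Since $\sum_j|S_j|\le T$, summing over $j<k_0$ gives a total of $\lesssim(T+k_0^2)I$.

Thus w.o.p.
$$\Big\|\int(dM)^2\Big\|\lesssim\kappa^2(T+k_0^2)\le2\eta^2D^2.$$
By Fact 2.2, w.o.p. $\sum_i\nabla^2\bar\phi_i(u)\lesssim\eta DI$.

### A.3 Matrices with Revealed Labels

Let $\mathcal H$ be the set of matrices whose labels are revealed. Then $|\mathcal H|\le T/k_0\le2\eta D/\kappa$. Outside $\mathcal H$ we have $\phi_i=\bar\phi_i$.

For $i\in\mathcal H$, let $\mathsf E_i$ be the label average just before the reveal, and let $m_i=\mathsf E_is$. Then $m_i^2\le\mathsf E_is^2=O(\kappa)$. The Hessian of $\bar\phi_i$ is the average Hessian of the frozen $h_{i,s}$ plus a covariance matrix. Dropping the covariance, and using $\|R_i-N_i\|\le4|s_i|$, gives
$$\nabla^2\phi_i-\nabla^2\bar\phi_i\preceq2s_iN_i-2m_iN_i^{k_0}+O(s_i^2+\kappa)I.$$

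Since $e^x\le1+2x$ on $[0,1]$, the process
$$\exp\Big(\lambda^{-2}\sum_{i\in\mathcal H}(s_i^2-2\,\mathsf E_is^2)\Big)$$
is a supermartingale over the successive reveals. So w.o.p.
$$J:=\sum_{i\in\mathcal H}(s_i^2+\kappa)\lesssim\kappa|\mathcal H|+\lambda^2\le3\eta D.$$
Lemma A.1(a), with $j=D$ and $j=k_0$, now gives
$$\sum_{i\in\mathcal H}(\nabla^2\phi_i-\nabla^2\bar\phi_i)\lesssim\big(\sqrt{J(D+|\mathcal H|)}+J\big)I\lesssim\sqrt\eta\,DI.$$
Together with Appendix A.2, this proves (3) for large $C_0$. ∎

## B Merging: Proof of Lemma 4.2

### B.1 Local Contraction

Put $r=D^{-7}$. Suppose that $\|R_i\|\le D$ for all $i$. On the ball of radius 3, the first three derivatives of each $h_{i,s}$ are $O(D^{3/2})$. Those of each $\phi_i$ are therefore $O(D^{9/2})$, and those of $V_t$ are at most $D^7$. So within distance $3r$ of a $t$-good point,
$$\|\nabla V_t\|\le D^7,\qquad\nabla^2V_t\succeq\tfrac12DI.$$

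Divide $[0,\tau]$ into $Q=D^{15}$ equal intervals. Call $(v,\xi)$ *$t$-stable* if the diffusion for $V_t$ started at $v$ is $t$-good at every grid time, and $\xi$ oscillates by at most $r/4$ on every interval.

A stable path $X$ stays within $r$ of its most recent grid point. Let $X'$ be another path with the same noise. As long as $\|X-X'\|\le2r$, the Hessian bound gives $\frac d{d\theta}\|X-X'\|^2\le-D\|X-X'\|^2$. Thus, if $(v,\xi)$ is $t$-stable,
$$\|v-v'\|\le r\quad\Longrightarrow\quad\|F_t(v,\xi)-F_t(v',\xi)\|\le e^{-D\tau/2}\|v-v'\|.\tag{9}$$

For the path started at $u$, stationarity shows that each grid point has the same joint law with $\mathcal F_t$ as $u$ does. Lemma 4.1 and a union bound give
$$(u,\xi)\text{ is }t\text{-stable w.o.p. on }\mathcal A_t.\tag{10}$$

### B.2 One Update of the Posterior

**Lemma B.1.** Let $\xi,\xi'$ be independent Brownian motions, and put $w=F_{t-1}(u,\xi)$. W.o.p. on $\mathcal A_t$, the pair $(w,\xi')$ is $t$-stable and $\|F_t(u,\xi')-F_t(w,\xi')\|$ is negligible.

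*Proof.* Let $u=v_0,v_1,\dots,v_Q=w$ be the grid points of the path for $V_{t-1}$. By (10), consecutive points are w.o.p. within distance $r$. We show that each $(v_j,\xi')$ is $t$-stable w.o.p. on $\mathcal A_t$. Then (9) bounds the distance in the lemma by $Qre^{-D\tau/2}$, which is negligible.

Fix $v=v_j$. Let $o$ be the observation at step $t$, consisting of survival, the answer and any revealed label. Let $q(o\mid\cdot)$ be its likelihood given $\mathcal F_{t-1}$. It is proportional to $e^{V_{t-1}-V_t}$. We claim that w.o.p. on $\mathcal A_t$,
$$q(o\mid u)\le e^7q(o\mid v).\tag{11}$$

By Fact 2.3, w.o.p. $|\langle x_t,u-v\rangle|\le b$. So the two survival probabilities differ by a factor of at most $e$.

Both points are $(t-1)$-good w.o.p. By (1) and (2), each $z\in\{u,v\}$ then has $\|P_t(zz^\top)\|_F\lesssim D^{-1/2}$. Given $\mathcal F_{t-1}$, the new Gaussian noise is independent of $u$ and $v$. So w.o.p. each $h_{i_t,s}(z)$ changes by
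$$\lesssim\lambda/\sqrt D+\lambda^2/D\le2\sqrt\eta,$$
and hence by at most 1.

If no label is revealed, $\phi_{i_t}(z)$ therefore changes by at most 1. If a label is revealed, goodness gives $|h_{i_t,s}(z)|\le1$ for all $s$ before the step, so $\phi_{i_t}(z)$ changes by at most 3. This proves (11).

Now consider the experiment in which $o$ is drawn from $q(\cdot\mid v)$ instead of $q(\cdot\mid u)$. Given $\mathcal F_{t-1}$, the point $v$ is a posterior sample. So on survival, $(v,\mathcal F_t)$ in this experiment has the law that $(u,\mathcal F_t)$ has in the original one. By (10), the event that the run survives and $(v,\xi')$ is not $t$-stable has negligible probability there. On the event (11), its probability in the original experiment is at most $e^7$ times larger. ∎

### B.3 The Errors Add

Define
$$\rho(v,v')=1-\exp\big(-D\|v-v'\|^2/r^2\big).$$
This function takes values in $[0,1]$ and is $D^{O(1)}$-Lipschitz. If $(v,\xi)$ is $t$-stable, then for *every* $v'$,
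$$\rho\big(F_t(v,\xi),F_t(v',\xi)\big)\le\rho(v,v')+e^{-D}.\tag{12}$$
For $\|v-v'\|\le r$ this follows from (9). Otherwise the right side is at least 1.

Let $u,u'$ be conditionally independent posterior samples given $\mathcal F_t$, and put
$$\delta_t=\mathbb E\big[\mathbf 1_{\mathcal A_t}\,\rho\big(F_t(u,\xi'),F_t(u',\xi')\big)\big].$$
The diffusion for $V_0$ contracts all distances by $e^{-D\tau}$, so $\delta_0$ is negligible.

For $t\ge1$, apply Lemma B.1 to both $u$ and $u'$, with the same $\xi,\xi'$. Then (12) gives
$$\delta_t\le\mathbb E\big[\mathbf 1_{\mathcal A_t}\,\rho\big(F_{t-1}(u,\xi),F_{t-1}(u',\xi)\big)\big]+D^{-\omega(1)}.\tag{13}$$
The error term does not depend on $\delta_{t-1}$.

The Gaussian kernel is positive definite. So $1-\rho(v,v')=\langle\Psi(v),\Psi(v')\rangle$ for a map $\Psi$ into the unit sphere of a Hilbert space. Put $Y=\Psi(F_{t-1}(u,\xi))$ on $\mathcal A_{t-1}$. The expectation in (13) equals
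$$\mathbb E\big[\mathbf 1_{\mathcal A_t}\big(1-\|\mathbb E[Y\mid\mathcal F_t,\xi]\|^2\big)\big]\le\mathbb E\big[\mathbf 1_{\mathcal A_{t-1}}\big(1-\|\mathbb E[Y\mid\mathcal F_{t-1},\xi]\|^2\big)\big]=\delta_{t-1}.$$
The inequality uses $\mathcal A_t\subseteq\mathcal A_{t-1}$ and then Jensen's inequality.

Hence $\delta_t\le\delta_{t-1}+D^{-\omega(1)}$, and $\delta_t$ is negligible for all $t\le T\le D^2$. Since $\rho\ge1/2$ at distances above $r$, Markov's inequality completes the proof. ∎

## C The Upper Bound: Proof of Proposition 1.5

Let $L_g$ and $L_H$ be the Lipschitz constants of $\nabla\bar f$ and $\nabla^2\bar f$. Take a net $\mathcal X$ of $\mathcal B$ with spacing $\sqrt\epsilon\min\{\sigma_g/L_g,\sigma_H/L_H\}$, and a $\frac14$-net $\mathcal W$ of the unit sphere. Then $\log(|\mathcal X||\mathcal W|)=\widetilde O(D)$.

Split $n=mq$ samples into $m$ blocks of size $q=\lfloor1/(10\epsilon)\rfloor$. Fix $x\in\mathcal X$ and $w\in\mathcal W$. By Chebyshev's inequality, a clean block average of $w^\top\nabla^2f_i(x)w$ is within $15\sigma_H\sqrt\epsilon$ of its mean with probability at least $0.9$. By Hoeffding's inequality, this holds for at least $0.8m$ blocks, except with probability $e^{-m/50}$.

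The adversary touches at most $0.1m$ blocks. So with $m=\widetilde O(D)$, with high probability the median over blocks has error at most $15\sigma_H\sqrt\epsilon$ for all pairs $(x,w)$.

To estimate the Hessian at a point, round the point to $x\in\mathcal X$ and read the $n$ sample Hessians there, using $nD$ queries. Output any symmetric $\hat H$ such that $w^\top\hat Hw$ is within $15\sigma_H\sqrt\epsilon$ of the median for every $w\in\mathcal W$. The true Hessian is feasible, and any feasible matrix satisfies
$$\|\hat H-\nabla^2\bar f(x)\|\le2\max_{w\in\mathcal W}\big|w^\top(\hat H-\nabla^2\bar f(x))w\big|\le60\sigma_H\sqrt\epsilon.$$
Rounding adds at most $\sigma_H\sqrt\epsilon$. The same argument applied to $\langle w,\nabla f_i(x)\rangle$ estimates the gradient with $n$ queries. ∎
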